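\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Sharp bounds on the number of steps of the method of global codifferential descent for piecewise affine optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of global codifferential descent (MGCD) was introduced by Dolgopolik, who proved that it finds a global minimizer of a nonconvex piecewise affine function in finitely many steps, and asked for a sharp bound on their number. The known bound depends on the starting point and on the coefficients of the function. In the first part of the paper we remove both dependences. If a function on $\mathbb{R}^d$ is bounded below and is the sum of a maximum of $l$ and a minimum of $s$ affine functions, then the MGCD stops after at most $9s^3\Phi$ steps, where $\Phi$ is the number of faces of the graph of the maximum. With a different rule for choosing among the trial points, fewer than $\Phi$ steps suffice for every $s$. In the second part we prove a matching lower bound: for all fixed $d$ and $s$ the worst-case number of steps is $\Theta(l^{\lceil d/2\rceil})$. We also show that the method of codifferential descent with line search admits no bound in terms of $d$, $l$ and $s$.
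\end{abstract}

\section{Introduction}

The method of codifferential descent (MCD) is due to Demyanov \cite{DemRub}. Dolgopolik \cite{Dol} studied it for piecewise affine functions
\begin{equation}\label{eq:f}
 f(x)=\max_{i\in I}\big(\alpha_i+\langle g_i,x\rangle\big)+\min_{j\in J}\big(b_j+\langle w_j,x\rangle\big),
 \qquad x\in\mathbb{R}^d,
\end{equation}
where $I=\{1,\dots,l\}$ and $J=\{1,\dots,s\}$, and introduced a version without line search, the method of global codifferential descent (MGCD). He proved \cite[Theorem~4.7]{Dol} that if $f$ is bounded below, then the MGCD reaches a global minimizer in finitely many steps. His proof, which also covers the MCD, gives the bound
\begin{equation}\label{eq:old}
 s\left(\left\lfloor\frac{f(x_0)-\min f}{\min\{\vartheta,1\}}\right\rfloor+1\right),
\end{equation}
where $\vartheta$ is the least positive squared distance from the origin to a set $\co\{g_i\mid i\in I'\}+w_j$ with $I'\subseteq I$, $j\in J$. This quantity can be arbitrarily large when $d$, $l$ and $s$ are fixed. Two problems were left open in \cite[Remark~4.3]{Dol}: to find a sharp bound on the number of steps, and to decide which of the two methods performs better.

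The optimality conditions behind the MGCD were later extended to general differences of convex functions \cite{DolDC}. For convex functions, linear convergence with the step size of the MGCD was proved in \cite[Theorem~4.2]{DolHypo}, and rates of hypodifferential descent for strongly convex max-functions were obtained in \cite{Abbasov}. These estimates also depend on the numerical data. For convex piecewise affine functions, finite termination of the proximal point method \cite{Rock} and of the steepest descent trajectory \cite[Chapter~VIII]{HUL} is classical. We know of no earlier bound for the MGCD that is independent of the data, and of no lower bound.

The goal of this article is to determine the worst-case number of steps $\mathcal N(d,l,s)$ of the MGCD over all bounded below functions \eqref{eq:f} and all starting points. We prove, for the method exactly as stated in \cite{Dol}, that
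\begin{equation}\label{eq:main}
 \frac12\Big(\frac{l}{2k}\Big)^{k}\le \mathcal N(d,l,s)\le 36\,s^3\Big(\frac{26\,l}{k}\Big)^{k},
 \qquad k=\lceil d/2\rceil,\quad l\ge 3k.
\end{equation}
Thus $\mathcal N(d,l,s)=\Theta(l^{\lceil d/2\rceil})$ for fixed $d$ and $s$. We do not claim that the factor $s^3$ is optimal, but we show that it disappears if one line of the method is changed. For the MCD, in contrast, the linear growth of \eqref{eq:old} in $f(x_0)-\min f$ is attained already for $d=2$, $l=5$, $s=1$.

The necessary definitions are collected in Section~\ref{sec:prelim}. The upper bounds are proved in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bound and the comparison with the MCD.

\section{Preliminaries}\label{sec:prelim}

Throughout the paper $f$ has the form \eqref{eq:f} and is bounded below, and all norms are Euclidean. Put
\[
 h_{ij}(x)=\alpha_i+b_j+\langle g_i+w_j,x\rangle,\qquad h_j=\max_{i\in I}h_{ij},
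\]
so that $f=\min_{j\in J}h_j$. Each $h_j$ is polyhedral, convex and bounded below, and so attains its minimum $h_j^*$. For $X=(x,\tau)\in\mathbb{R}^d\times\mathbb{R}$ define the polytope
\[
 P_j(X)=\co\big\{(h_{ij}(x)-\tau,\ g_i+w_j)\bigm| i\in I\big\},
\]
and let $(a_j(X),v_j(X))$ be its point of least norm. This point depends continuously on $X$. Clearly,
\begin{equation}\label{eq:support}
 h_j(z)-\tau=\max_{(a,v)\in P_j(X)}\big(a+\langle v,z-x\rangle\big)\qquad\forall z\in\mathbb{R}^d.
\end{equation}
For $\tau=f(x)$ the set $P_j(X)$ is the shifted global hypodifferential denoted by $\underline{d}f(x)+z_j(x)$ in \cite{Dol}. In our notation the MGCD reads as follows.

\begin{quote}
\textbf{The method of global codifferential descent.}

\textit{Step} 1. Take $x_0\in\mathbb{R}^d$, and put $M=J$, $n=0$.

\textit{Step} 2. Put $\tau_n=f(x_n)$ and $X_n=(x_n,\tau_n)$, and form $P_j(X_n)$, $j\in M$.

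\textit{Step} 3. Find $(a_j(X_n),v_j(X_n))$ for $j\in M$, and delete from $M$ every $j$ with $a_j(X_n)\ge0$. Call the resulting set $M_n$.

\textit{Step} 4. If $M_n=\emptyset$, stop. Otherwise, among the trial points
\[
 y_j(X_n)=x_n+v_j(X_n)/a_j(X_n),\qquad j\in M_n,
\]
choose one with the least value of $f$. Call it $x_{n+1}$ and its index $j(n)$. Increase $n$ by one and return to Step~2.
\end{quote}

By the \emph{steepest MGCD} we mean the variant in which $j(n)\in M_n$ is chosen instead to maximize $\|(a_j(X_n),v_j(X_n))\|$. In both methods ties are broken arbitrarily, and for $s=1$ the two coincide. A method \emph{makes $N$ steps} if it stops at $x_N$.

\begin{definition}
Let $I(x)$ be the set of indices at which the maximum in \eqref{eq:f} is attained. A \emph{cell} is a nonempty set of the form $F=\{x\mid I(x)=I_F\}$ with $I_F\subseteq I$. The number of cells is denoted by $\Phi$.
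\end{definition}

The cells correspond to the nonempty proper faces of the epigraph of the maximum in \eqref{eq:f}. Obviously $\Phi<2^l$. For small $d$ there is a better estimate.

\begin{lemma}\label{lem:cells}
Let $k=\lceil d/2\rceil$. Then $\Phi\le 2^{d+2}\binom{l+d+2}{k}$. If $l\ge3k$, then $\Phi\le4(26l/k)^k$.
\end{lemma}

\begin{proof}
Intersect the epigraph with a simplex whose interior meets the relative interior of each of its faces. The result is a polytope of dimension $D=d+1$ with at most $n=l+d+2$ facets and at least $\Phi$ nonempty faces. By the upper bound theorem \cite{McMullen} (see also \cite[Section~8.4]{Ziegler}), it has no more faces than the polar of the cyclic $D$-polytope with $n$ vertices. This polar is simple and has
\[
 \binom{n-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{n-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1}\le2\binom nk
\]
vertices, each contained in $2^D$ faces. This gives the first bound. The second follows from $d\le2k$, $n\le7l/3$ and $\binom nk\le(en/k)^k$.
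\end{proof}

\section{Upper bounds on the number of steps}\label{sec:upper}

\subsection{Slopes and hyperplanes}

We begin with a geometric description of the trial points. Put
\[
 \rho(x,z)=\sqrt{1+\|x-z\|^2}.
\]
The first assertion of the next lemma is \cite[Corollary~4.2]{Dol}, and the identities \eqref{eq:H} are implicit in the proof of \cite[Theorem~4.7]{Dol}.

\begin{lemma}\label{lem:step}
Let $X=(x,\tau)$. Then $a_j(X)<0$ if and only if $\tau>h_j^*$. In this case write $\mu=-a_j(X)$, $v=v_j(X)$, and define
\[
 r_j(X)=r=\sqrt{\mu^2+\|v\|^2},\qquad y_j(X)=y=x-v/\mu,\qquad H_j(X)=\tau-h_j(y).
\]
Then
\begin{gather}
 v\in\partial h_j(y),\qquad H_j(X)=r^2/\mu=r\rho(x,y),\label{eq:H}\\
 \tau-h_j(z)\le\mu+\langle v,x-z\rangle\le r\rho(x,z)\qquad\forall z\in\mathbb{R}^d.\label{eq:minorant}
\end{gather}
In particular,
\begin{equation}\label{eq:slope}
 r_j(X)=\max_{z\in\mathbb{R}^d}\frac{\tau-h_j(z)}{\rho(x,z)},
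\end{equation}
and the maximum is attained at $y_j(X)$.
\end{lemma}

\begin{proof}
Whatever the sign of $\mu$, the point of least norm satisfies
\begin{equation}\label{eq:proj}
 -\mu a'+\langle v,v'\rangle\ge r^2\qquad\forall(a',v')\in P_j(X),
\end{equation}
and \eqref{eq:minorant} follows from \eqref{eq:support} and the Cauchy--Schwarz inequality.

Let $\tau>h_j^*$. Then $r>0$ by \eqref{eq:minorant}. Some convex combination of the functions $h_{ij}$ active at a minimizer of $h_j$ has zero gradient, so $(h_j^*-\tau,0)\in P_j(X)$. Substituting this point into \eqref{eq:proj} gives $\mu>0$.

Conversely, let $\mu>0$. By \eqref{eq:proj} one has $a'+\langle v',y-x\rangle\le-r^2/\mu$ on $P_j(X)$, with equality at $(-\mu,v)$. Hence $\tau-h_j(y)=r^2/\mu>0$, and the affine minorant $z\mapsto\tau-\mu+\langle v,z-x\rangle$ of $h_j$ is exact at $y$. It remains to note that $\rho(x,y)=r/\mu$.
\end{proof}

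We call $r_j(X)$ the \emph{slope} of $h_j$ seen from $X$.

Next we attach a hyperplane to every \emph{pair} $\pi=(F,j)$, where $F$ is a cell and $j\in J$. Let $p_\pi$ be the point of least norm of the affine hull of $\{g_i+w_j\mid i\in I_F\}$. Let $\ell_\pi$ be an affine combination of the functions $h_{ij}$, $i\in I_F$, whose gradient is $p_\pi$. Put
\[
 \sigma_\pi=\|p_\pi\|,\qquad c_\pi(x,\tau)=\tau-\ell_\pi(x).
\]
Since $\ell_\pi=h_j\ge f$ on $F$, one has
\begin{equation}\label{eq:below}
 c_\pi(x,f(x))\le0\qquad\forall x\in F.
\end{equation}

For $\tau>h_j^*$ denote by $\pi_j(X)$ the pair $(F,j)$ such that $y_j(X)\in F$. By \eqref{eq:H} the vector $v_j(X)$ lies in the affine hull above. Therefore, for $\pi=\pi_j(X)$,
\begin{equation}\label{eq:pair}
 \langle p_\pi,v_j(X)\rangle=\sigma_\pi^2,\qquad \sigma_\pi<r_j(X),\qquad
 c_\pi(X)=\Big(1-\frac{\sigma_\pi^2}{r_j(X)^2}\Big)H_j(X)>0.
\end{equation}
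Indeed, in the notation of Lemma~\ref{lem:step} one has $\sigma_\pi\le\|v\|<r$ and $c_\pi(X)=H_j(X)-\langle p_\pi,x-y\rangle=(r^2-\sigma_\pi^2)/\mu$.

For $R>0$, $X=(x,\tau)$ and $X'=(x',\tau')$ we write $X\succeq_R X'$ if $\tau-\tau'\ge R\|x-x'\|$. This relation is reflexive and transitive, and it persists when $R$ is decreased.

\begin{lemma}\label{lem:mono}
Let $X\succeq_R X'$. Then:
\begin{enumerate}
\item[(i)] $c_\pi(X)-c_\pi(X')\ge(1-\sigma_\pi/R)(\tau-\tau')$ for every pair $\pi$; in particular, $c_\pi(X)\ge c_\pi(X')$ if $\sigma_\pi\le R$;
\item[(ii)] if $\tau'>h_j^*$ and $r_j(X)\le R$, then $r_j(X')\le r_j(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Cauchy--Schwarz inequality. To prove (ii), put $r=r_j(X)$. As $\rho(\cdot,z)$ is $1$-Lipschitz, $\tau'-h_j(z)\le r\rho(x,z)-r\|x-x'\|\le r\rho(x',z)$ for all $z$. Now apply \eqref{eq:slope}.
\end{proof}

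Let $\{x_n\}$ be generated by either of the two methods, and put
\[
 R_n=r_{j(n)}(X_n),\qquad T_n=\tau_n-\tau_{n+1}.
\]
Since $f\le h_{j(n)}$, equality \eqref{eq:H} yields
\begin{equation}\label{eq:descent}
 T_n\ge H_{j(n)}(X_n)=R_n\rho(x_n,x_{n+1})>0,\qquad X_n\succeq_{R_n}X_{n+1}.
\end{equation}
So $\tau_n$ decreases, and $M_n=\{j\in J\mid h_j^*<\tau_n\}$ by Lemma~\ref{lem:step}. In particular, either method stops at $x_n$ if and only if $x_n$ is a global minimizer of $f$.

We can now settle the case of the steepest MGCD. The argument extends to nonconvex functions the classical observation that the slope does not increase along a steepest descent trajectory of a convex function (cf.~\cite[Chapter~VIII]{HUL}).

\begin{theorem}\label{thm:steepest}
The iterates of the steepest MGCD lie in pairwise distinct cells. Hence, for every $s$ and every starting point, it finds a global minimizer of $f$ in at most $\Phi-1$ steps.
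\end{theorem}

\begin{proof}
Here $R_n=\max_{j\in M_n}r_j(X_n)$, so the sequence $\{R_n\}$ is nonincreasing by \eqref{eq:descent} and Lemma~\ref{lem:mono}(ii). Suppose that $x_m$ and $x_{n+1}$, where $m\le n$, lie in the same cell $F$. Put $\pi=(F,j(n))=\pi_{j(n)}(X_n)$. By \eqref{eq:pair} one has $\sigma_\pi<R_n$ and $c_\pi(X_n)>0$. Since $X_m\succeq_{R_n}X_n$, Lemma~\ref{lem:mono}(i) gives $c_\pi(X_m)>0$. This contradicts \eqref{eq:below}.
\end{proof}

\subsection{The method of global codifferential descent}

In this subsection $\{x_n\}$ is generated by the original MGCD. Its Step~4 guarantees that
\begin{equation}\label{eq:greedy}
 T_n\ge H_j(X_n)\qquad\forall j\in M_n.
\end{equation}
The previous proof no longer applies, because Lemma~\ref{lem:mono} says nothing about the slopes that exceed $R_n$. We follow the \emph{least} slope instead. If $M_n\ne\emptyset$, put
\[
 \underline r_n=\min_{j\in M_n}r_j(X_n),\qquad
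 A_n=\big\{\pi=(F,j)\bigm| j\in M_n,\ \sigma_\pi<\underline r_n,\ c_\pi(X_n)>0\big\}.
\]

\begin{lemma}\label{lem:nested}
If $M_n\ne\emptyset$, then $1\le|A_n|\le|M_n|\Phi$. If, in addition, $M_{n+1}=M_n$, then $A_{n+1}\subseteq A_n$.
\end{lemma}

\begin{proof}
Let $j\in M_n$ satisfy $r_j(X_n)=\underline r_n$. Then $\pi_j(X_n)\in A_n$ by \eqref{eq:pair}, and the upper bound on $|A_n|$ is obvious. Let $M_{n+1}=M_n$. Since $\underline r_n\le R_n$, Lemma~\ref{lem:mono}(ii) gives $\underline r_{n+1}\le r_j(X_{n+1})\le\underline r_n$. So every $\pi\in A_{n+1}$ satisfies $\sigma_\pi<\underline r_n\le R_n$, and then $c_\pi(X_n)\ge c_\pi(X_{n+1})>0$ by Lemma~\ref{lem:mono}(i).
\end{proof}

The main difficulty is to show that $A_n$ cannot stay constant for long. The idea is as follows. Let $h$ be a function $h_j$ with the least slope. By \eqref{eq:greedy} each step descends at least as far as the trial point of $h$, yet it must stay above all the hyperplanes from $A_n$. This forces the decreases $T_n$ to shrink geometrically. If, moreover, some index is selected twice, then by convexity two consecutive steps are almost parallel. The second of them then ends so close to one of the hyperplanes that only a bounded number of further steps is possible.

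To measure how far two directions are from being parallel we use the function
\[
 \delta(a,b)=\sqrt{1-\langle a,b\rangle},\qquad \|a\|\le1,\ \|b\|\le1.
\]
It is known to satisfy the triangle inequality (cf.~\cite[Proposition~5.1.2]{Rudin}). Indeed, up to the factor $\sqrt2$, the numbers $\delta(a,b)$, $\delta(b,c)$, $\delta(a,c)$ are the distances between the points
\[
 \big(a,\sqrt{1-\|a\|^2},0,0\big),\quad \big(b,0,\sqrt{1-\|b\|^2},0\big),\quad \big(c,0,0,\sqrt{1-\|c\|^2}\big).
\]
For $p$, $a$, $b$ in the unit ball one also has
\begin{equation}\label{eq:delta}
 \delta(a,b)^2\ge1-\|a\|,\qquad \delta(p,a)^2-\delta(p,b)^2\le2\,\delta(p,a)\,\delta(a,b).
\end{equation}
The second estimate follows from $t_1^2-t_2^2\le2t_1(t_1-t_2)$ and the triangle inequality.

\begin{lemma}\label{lem:key}
Suppose that $M_n=M\ne\emptyset$ and $A_n=A$ for $q+1$ consecutive values of $n$. Then $q\le|M|+7$.
\end{lemma}

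\begin{proof}
We may assume that these values are $0,\dots,q$ and that $q\ge9$. Multiplying all coefficients in \eqref{eq:f} by a positive number changes neither the iterates nor the sets $M_n$ and $A_n$, so we may also assume that $\underline r_0=1$. Fix $j\in M$ with $r_j(X_0)=1$. We omit this index and write $h$, $r(X)$, $v(X)$, $y(X)$, $H(X)$, $\pi(X)$.

\smallskip
\textit{Part 1: the slopes.} We claim that $R_n>1$ for $0\le n<q$. Suppose that this holds for all smaller indices. Then $X_0\succeq_1X_n$. The pair $\pi=\pi_{j(n)}(X_n)$ satisfies $c_\pi(X_n)>0\ge c_\pi(X_{n+1})$ by \eqref{eq:pair} and \eqref{eq:below}. If $\sigma_\pi<1$, then $c_\pi(X_0)>0$ by Lemma~\ref{lem:mono}(i), so $\pi\in A_0\setminus A_{n+1}$, which is impossible. Hence $R_n>\sigma_\pi\ge1$, as claimed.

Let $\Gamma$ be the polygonal line $X_0X_1\dots X_q$. Its points are ordered by $\succeq_1$, and they satisfy $\tau\ge\tau_q>h_j^*$. By Lemma~\ref{lem:mono}(ii) the slope $r(\cdot)$ does not increase along $\Gamma$. Thus $\|v(X)\|<r(X)\le1$ on $\Gamma$, and $j(n)\ne j$ for all $n<q$.

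Put $\Pi=\{\pi(X)\mid X\in\Gamma\}$. If $\pi=\pi(X)\in\Pi$, then $\sigma_\pi<1$ and $c_\pi(X_0)\ge c_\pi(X)>0$. Hence $\Pi\subseteq A_0=A_q$. Define
\[
 \bar\sigma=\max_{\pi\in\Pi}\sigma_\pi,\qquad \gamma=\sqrt{1-\bar\sigma},\qquad
 S_n=\tau_n-\tau_q,\qquad u_n=\frac{x_n-x_{n+1}}{T_n}.
\]
By \eqref{eq:descent} one has $\|u_n\|\le1/R_n<1$. The inclusion $\Pi\subseteq A_q$ has two consequences. First, $\bar\sigma<\underline r_q\le r(X)$ for all $X\in\Gamma$. Second, $c_\pi(X_q)>0$ for $\pi\in\Pi$, so by Lemma~\ref{lem:mono}(i)
\begin{equation}\label{eq:room}
 c_\pi(X_n)\ge(1-\sigma_\pi)S_n\qquad\forall\pi\in\Pi,\quad 0\le n\le q.
\end{equation}
Note also that by \eqref{eq:delta} and \eqref{eq:pair}, for $X\in\Gamma$ and $\pi=\pi(X)$,
\begin{equation}\label{eq:basic}
\begin{gathered}
 \delta(p_\pi,\cdot)^2\ge1-\sigma_\pi\ge\gamma^2,\qquad \delta(p_\pi,v(X))^2=1-\sigma_\pi^2,\\
 c_\pi(X)\le(1-\sigma_\pi^2)H(X).
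\end{gathered}
\end{equation}

\smallskip
\textit{Part 2: the decreases shrink.} Let $n<q$ and $\pi=\pi(X_n)$, and put $\eta_n=\delta(v(X_n),u_n)/\gamma$. By \eqref{eq:room}, \eqref{eq:basic} and \eqref{eq:greedy},
\begin{align*}
 (1-\sigma_\pi)S_{n+1}\le c_\pi(X_{n+1})&=c_\pi(X_n)-T_n\delta(p_\pi,u_n)^2\\
 &\le T_n\big[\delta(p_\pi,v(X_n))^2-\delta(p_\pi,u_n)^2\big].
\end{align*}
By \eqref{eq:basic} the bracket is at most $(1-\sigma_\pi^2)-(1-\sigma_\pi)=\sigma_\pi(1-\sigma_\pi)$. By \eqref{eq:delta} it is also at most $2\sqrt{1-\sigma_\pi^2}\,\gamma\eta_n\le3(1-\sigma_\pi)\eta_n$. Since $S_n=T_n+S_{n+1}$, we obtain
\begin{equation}\label{eq:shrink}
 S_{n+1}\le\bar\sigma T_n,\qquad S_{n+1}\le S_n/2,\qquad S_{n+1}\le3\eta_nT_n.
\end{equation}

Put $\Delta=T_{q-2}$. We claim that
\begin{equation}\label{eq:budget}
 T_n\,\delta(v(X),u_n)^2\le\gamma^2\Delta\qquad\text{if } n\le q-2,\ X\in\Gamma,\ X\succeq_1X_n.
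\end{equation}
Let $X=(x,\tau)$, $z=y(X_{q-1})$ and $r'=r(X_{q-1})$. By \eqref{eq:minorant}, the bound $r(X)\le1$ and \eqref{eq:H},
\begin{gather*}
 \tau-h(z)\le\langle v(X),x-x_{q-1}\rangle+\rho(x_{q-1},z),\\
 \tau_{q-1}-h(z)=H(X_{q-1})=r'\rho(x_{q-1},z).
\end{gather*}
Moreover, $H(X_{q-1})\le T_{q-1}=S_{q-1}\le\bar\sigma\Delta$ and $r'>\bar\sigma$. Hence $\rho(x_{q-1},z)\le\Delta$, and
\[
 \tau-\tau_{q-1}-\langle v(X),x-x_{q-1}\rangle\le(1-r')\rho(x_{q-1},z)\le\gamma^2\Delta.
\]
The left-hand side is the total drop of the function $(x',\tau')\mapsto\tau'-\langle v(X),x'\rangle$ between $X$ and $X_{q-1}$. This function does not increase along $\Gamma$, and on the segment $X_nX_{n+1}$ it drops by $T_n\delta(v(X),u_n)^2$. This proves \eqref{eq:budget}.

In particular, $\eta_n^2T_n\le\Delta$, and \eqref{eq:shrink} gives
\begin{equation}\label{eq:eta}
 \eta_nS_{n+1}\le3\Delta\qquad\forall n\le q-2.
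\end{equation}

In the rest of the proof we show that the indices $j(0),\dots,j(q-9)$ are pairwise distinct. As they belong to $M\setminus\{j\}$, this gives $q-8\le|M|-1$, which is the required inequality. Suppose, on the contrary, that $j(m)=j(n)=j'$ for some $m<n\le q-9$. By \eqref{eq:shrink},
\begin{equation}\label{eq:large}
 T_{n-1}\ge T_n\ge S_{n+1}\ge2^6S_{q-2}\ge64\Delta.
\end{equation}

\smallskip
\textit{Part 3: two consecutive steps are almost parallel.} Put
\[
 T'=\tau_n-h_{j'}(x_{n+1}),\qquad u'=(x_n-x_{n+1})/T'.
\]
By \eqref{eq:descent} one has $T_n\ge T'\ge\|x_n-x_{n+1}\|=T_n\|u_n\|$. Hence $\|u'\|\le1$, and by \eqref{eq:delta} and \eqref{eq:budget}
\begin{equation}\label{eq:Tprime}
 T_n-T'\le T_n(1-\|u_n\|)\le\Delta,\qquad T'\ge63\Delta.
\end{equation}

By Lemma~\ref{lem:step} the vector $v_{j'}(X_m)$ is a subgradient of $h_{j'}$ at $x_{m+1}$, and it equals $\kappa u_m$ with $\kappa=-a_{j'}(X_m)T_m>0$. Its norm is at most $R_m$, so $\kappa\|u_m\|^2\le R_m\|u_m\|\le1$. Let
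\[
 W=\tau_{m+1}-h_{j'}(x_{n+1})=\sum_{\nu=m+1}^{n-1}T_\nu+T'\in(0,S_{m+1}].
\]
Since $\tau_{m+1}\le h_{j'}(x_{m+1})$, the subgradient inequality gives $W\le\kappa\langle u_m,x_{m+1}-x_{n+1}\rangle$. Therefore $\langle u_m,x_{m+1}-x_{n+1}\rangle\ge\|u_m\|^2W$, and
\begin{align*}
 \sum_{\nu=m+1}^{n-1}T_\nu\,\delta(u_m,u_\nu)^2+T'\delta(u_m,u')^2
 &=W-\langle u_m,x_{m+1}-x_{n+1}\rangle\\
 &\le(1-\|u_m\|^2)S_{m+1}\le2\gamma^2\eta_m^2S_{m+1},
\end{align*}
where the last inequality uses \eqref{eq:delta}. It follows that
\[
 T'\delta(u_{n-1},u')^2\le4\gamma^2\eta_m^2S_{m+1}.
\]
This is immediate if $m=n-1$. If $m<n-1$, use $T'\le T_{n-1}$ and $\delta(u_{n-1},u')^2\le2\delta(u_m,u_{n-1})^2+2\delta(u_m,u')^2$. Multiplying by $T'\le S_{m+1}$ and applying \eqref{eq:eta}, we get
\begin{equation}\label{eq:parallel}
 T'\delta(u_{n-1},u')\le6\gamma\Delta.
\end{equation}

\smallskip
\textit{Part 4: a hyperplane lies close ahead.} Write $u=u_{n-1}$, and parametrize the segment from $X_n$ back to $X_{n-1}$ by $X(t)=X_n+t(u,1)$, $0\le t\le T_{n-1}$. Let $\Pi'\subseteq\Pi$ be the set of all pairs $\pi(X(t))$. For $\pi\in\Pi'$ put $\theta_\pi=c_\pi(X_n)/\delta(p_\pi,u)^2$, so that
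\[
 c_\pi(X(t))=\delta(p_\pi,u)^2(\theta_\pi+t).
\]
Let $\theta=\min_{\pi\in\Pi'}\theta_\pi$, which is positive by \eqref{eq:room}. We claim that
\begin{equation}\label{eq:theta}
 \theta\le T'+8\Delta.
\end{equation}

Consider the continuous function $\varphi(t)=H(X(t))/(\theta+t)$. On the set of those $t$ for which $\pi(X(t))$ equals a given $\pi$, formula \eqref{eq:pair} gives
\[
 \varphi(t)=\frac{\delta(p_\pi,u)^2}{1-\sigma_\pi^2/r(X(t))^2}\cdot\frac{\theta_\pi+t}{\theta+t}.
\]
On this set both factors are positive and nonincreasing, since $r(X(t))$ is nondecreasing in $t$ and $\theta_\pi\ge\theta$. It follows that $\varphi(0)\ge\varphi(T_{n-1})$. Indeed, otherwise consider, for each value between $\varphi(0)$ and $\varphi(T_{n-1})$, the least $t$ at which $\varphi$ takes it. These points form an infinite set on which $\varphi$ is strictly increasing. Two of them correspond to the same $\pi$, a contradiction.

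Now take $\pi=\pi(X_{n-1})$ and use \eqref{eq:greedy}, \eqref{eq:basic} and \eqref{eq:delta}:
\[
 \frac{T_n}{\theta}\ge\varphi(0)\ge\varphi(T_{n-1})\ge\frac{\delta(p_\pi,u)^2}{\delta(p_\pi,v(X_{n-1}))^2}\ge1-2\eta_{n-1}.
\]
By \eqref{eq:eta} one has $\eta_{n-1}T_n\le3\Delta$, so $\eta_{n-1}\le3/64$ by \eqref{eq:large}. Hence
\[
 \theta-T_n\le\frac{2\eta_{n-1}T_n}{1-2\eta_{n-1}}\le7\Delta,
\]
and \eqref{eq:theta} follows from \eqref{eq:Tprime}.

\smallskip
\textit{Part 5: the contradiction.} Choose a point $X$ of the segment $X_{n-1}X_n$ such that $\pi=\pi(X)$ satisfies $\theta_\pi=\theta$. Put $D=\delta(p_\pi,u)\ge\gamma$. By \eqref{eq:room}, the inequality $T'\le T_n$, \eqref{eq:theta}, \eqref{eq:delta} and \eqref{eq:parallel},
\begin{align*}
 (1-\sigma_\pi)S_{n+1}\le c_\pi(X_{n+1})&\le\theta D^2-T'\delta(p_\pi,u')^2\\
 &\le8\Delta D^2+2DT'\delta(u,u')\le20D^2\Delta.
\end{align*}
It remains to estimate $D$. By \eqref{eq:budget},
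\[
 T'\delta(v(X),u')^2=T'-\langle v(X),x_n-x_{n+1}\rangle\le T_n\delta(v(X),u_n)^2\le\gamma^2\Delta.
\]
Hence, by \eqref{eq:basic}, \eqref{eq:Tprime} and \eqref{eq:parallel},
\begin{align*}
 D&\le\delta(p_\pi,v(X))+\delta(v(X),u')+\delta(u',u)\\
 &\le\Big(\sqrt2+\frac1{\sqrt{63}}+\frac6{63}\Big)\sqrt{1-\sigma_\pi}\le\sqrt{3(1-\sigma_\pi)}.
\end{align*}
Thus $S_{n+1}\le60\Delta$, which contradicts \eqref{eq:large}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be a bounded below function of the form \eqref{eq:f}. From any starting point the MGCD finds a global minimizer of $f$ in at most
\[
 \frac{s(s+1)(2s+25)}{6}\,\Phi\le9s^3\Phi
\]
steps.
\end{theorem}

\begin{proof}
The number of steps equals the number of indices $n$ with $M_n\ne\emptyset$. Fix $t\in\{1,\dots,s\}$. The sets $M_n$ are nested, so the indices $n$ with $|M_n|=t$ are consecutive and share the same set $M_n$. By Lemma~\ref{lem:nested} they split into at most $t\Phi$ intervals on which $A_n$ is constant. By Lemma~\ref{lem:key} each interval contains at most $t+8$ indices. Summing $t(t+8)\Phi$ over $t$ gives the bound. As noted after \eqref{eq:descent}, the method stops only at a global minimizer.
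\end{proof}

\begin{remark}
The selection rule entered the proof only through \eqref{eq:greedy}. So the theorem also holds if $j(n)$ is chosen to maximize $\|(a_j(X_n),v_j(X_n))\|^2/|a_j(X_n)|$, which does not require evaluating $f$ at all the trial points.
\end{remark}

\section{Sharpness of the bounds}\label{sec:lower}

Amenta and Ziegler \cite{AZ} showed that, for fixed $D$, a planar projection of a $D$-polytope with $l$ facets can have $\Theta(l^{\lfloor D/2\rfloor})$ vertices. Projections with many vertices were used in \cite{GJM} to obtain exponentially long regularization paths. We build an epigraph with such a projection and stretch one coordinate, so that the MGCD has to follow the boundary of the projection. To get explicit coefficients we use repeated folding. This idea is known from the polyhedral approximation of a disc \cite{BTN}, its generalization to reflection relations \cite{KP}, and the sawtooth approximation of a parabola \cite{Yar}.

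Fix an integer $m\ge2$. For an integer $K\ge1$ define
\begin{align*}
 \psi_K(t)&=\max_{j=0,\dots,K}(2jt-j^2),\\
 \phi_K(t,t')&=\max_{i=0,\dots,m}\big(2iKt-i^2K^2+\varepsilon_i(K^2-2Kt')\big),
\end{align*}
where $\varepsilon_i=0$ for even $i$ and $\varepsilon_i=1$ for odd $i$. Both functions are convex and nonnegative, $\psi_K(t)>K^2$ for $t>K$, and
\begin{equation}\label{eq:psi}
 \psi_K(t)=t^2-\dist(t,\mathbb Z)^2\qquad\forall t\in[0,K].
\end{equation}

\begin{lemma}\label{lem:fold}
One has $\phi_K(t,t')+\psi_K(t')\ge\psi_{mK}(t)$ for all $t,t'\in\mathbb{R}$. If $t\in[0,mK]$, then equality holds for $t'=\dist(t,2K\mathbb Z)\in[0,K]$.
\end{lemma}

\begin{proof}
Every $j\in\{0,\dots,mK\}$ can be written as $j=iK\pm e$, where $e\in\{0,\dots,K\}$, $i$ is even, and both $i$ and $i\pm1$ (with the same sign) belong to $\{0,\dots,m\}$. The convex combination of the terms $i$ and $i\pm1$ of $\phi_K$ with weights $1-e/K$ and $e/K$ equals $(2jt-j^2)-(2et'-e^2)$. This proves the inequality.

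Now let $t\in[0,mK]$ and $t'=\dist(t,2K\mathbb Z)$. The $i$th term of $\phi_K$ equals
\[
 t^2-(t-iK)^2+\varepsilon_i\big((K-t')^2-(t')^2\big).
\]
Here $|t-iK|\ge t'$ for even $i$, and $|t-iK|\ge K-t'$ for odd $i$. So $\phi_K(t,t')\le t^2-(t')^2$. Since $\dist(t',\mathbb Z)=\dist(t,\mathbb Z)$, the equality follows from \eqref{eq:psi}.
\end{proof}

\begin{theorem}\label{thm:lower}
For all integers $k\ge1$ and $m\ge2$ there exist a nonnegative function $f$ on $\mathbb{R}^{2k-1}$, which is the maximum of $k(m+1)$ affine functions, and a starting point from which the MGCD makes at least $m^k/2$ steps.
\end{theorem}

\begin{proof}
Put $Q=m^k$ and $\psi=\psi_Q$. We use the variables $t=t_k$ and $\xi=(t_1,\dots,t_{k-1},z_1,\dots,z_{k-1})$, and set $z_0=z_k=0$. Let $\chi_1=\psi_m(t_1)$ and $\chi_\nu=\phi_{m^{\nu-1}}(t_\nu,t_{\nu-1})$ for $2\le\nu\le k$. The function
\[
 G(t,\xi)=\max_{1\le\nu\le k}\big(k\chi_\nu+z_\nu-z_{\nu-1}\big)
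\]
is the maximum of $k(m+1)$ affine functions. The mean of the $k$ displayed terms is $\sum_\nu\chi_\nu$, and a suitable choice of $z_1,\dots,z_{k-1}$ makes them all equal. So Lemma~\ref{lem:fold} shows, by induction, that $G(t,\xi)\ge\sum_\nu\chi_\nu\ge\psi(t)$ everywhere, and that for each $t\in[0,Q]$ there is $\xi(t)$ with $G(t,\xi(t))=\psi(t)$. In particular, $\min G=0$.

Suppose that $t\ge0$ and $G(t,\xi)\le Q^2$. Then $0\le\chi_\nu\le Q^2$ and $z_\nu-z_{\nu-1}\le Q^2$ for all $\nu$. The term with index $2$ in $\chi_\nu$ gives $t_\nu\le Q^2$. For $\nu\ge2$ the term with index $1$ gives $t_{\nu-1}\ge t_\nu-Q^2$. Hence all coordinates of $\xi$ lie in $[-kQ^2,kQ^2]$. With $L=3k^2Q^3$, any two vectors $\xi$, $\xi'$ from this cube satisfy
\begin{equation}\label{eq:diam}
 1+\|\xi-\xi'\|^2\le8k^3Q^4\le L^2/Q^2.
\end{equation}

Define $f(Lt,\xi)=G(t,\xi)$, regarded as a function \eqref{eq:f} with $s=1$, $b_1=0$, $w_1=0$. Start from $x_0=(LQ,\xi(Q))$, and write $x_n=(L\lambda_n,\xi_n)$. Then $\psi(\lambda_n)\le\tau_n\le Q^2$, so $\lambda_n\le Q$. If $\lambda_n\ge1$, then $\tau_n>0$, and the method does not stop at $x_n$. We claim that
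\begin{equation}\label{eq:slow}
 \lambda_n\ge2\quad\Longrightarrow\quad\lambda_{n+1}\ge\lambda_n-2.
\end{equation}

Let $\lambda=\lambda_n\ge2$ and $E=\tau_n-\psi(\lambda-1)\in(0,Q^2]$. Substituting $z=(L(\lambda-1),\xi(\lambda-1))$ into \eqref{eq:slope} and using \eqref{eq:diam}, we get
\[
 R_n\ge\frac{E}{L\sqrt{1+Q^{-2}}}>\frac{E(1-Q^{-2})}{L}\ge\frac{E-1}{L}.
\]
Suppose that $\lambda_{n+1}<\lambda-2$. The function $e\mapsto\tau_n-\psi(\lambda-e)$ is concave and nonnegative at zero, so its ratio to $e$ does not increase for $e>0$. Also, $\psi(\lambda)-2\psi(\lambda-1)+\psi(\lambda-2)=2$ by \eqref{eq:psi}, whence $\tau_n-\psi(\lambda-2)\le2E-2$. Therefore
\[
 R_n=\frac{\tau_n-f(x_{n+1})}{\rho(x_n,x_{n+1})}\le\frac{\tau_n-\psi(\lambda_{n+1})}{L(\lambda-\lambda_{n+1})}
 \le\frac{\tau_n-\psi(\lambda-2)}{2L}\le\frac{E-1}{L}.
\]
This contradiction proves \eqref{eq:slow}. By induction $\lambda_n\ge Q-2n\ge1$ for all $n\le(Q-1)/2$. The method stops at none of these points, so it makes at least $Q/2$ steps.
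\end{proof}

\begin{corollary}
The inequalities \eqref{eq:main} hold. For the steepest MGCD they hold with $36s^3$ replaced by $4$. In particular, for fixed $d$ and $s$ the worst-case number of steps of both methods is $\Theta(l^{\lceil d/2\rceil})$.
\end{corollary}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:cells} and Theorems~\ref{thm:steepest} and~\ref{thm:upper}. For the lower bound apply Theorem~\ref{thm:lower} with $m=\lfloor l/k\rfloor-1$, and note that $m\ge\max\{2,l/(2k)\}$ when $l\ge3k$. The two methods coincide on this function. To obtain the prescribed values of $d$, $l$ and $s$, add an unused variable if $d$ is even, and repeat affine functions in \eqref{eq:f}. This does not change the number of steps.
\end{proof}

\begin{remark}
For $m=2$ the data in Theorem~\ref{thm:lower} are rational numbers with $\mathcal O(k)$ bits, while the number of steps is at least $2^{k-1}$. So the MGCD is not a polynomial-time algorithm, even for convex functions. This is a property of the method and not of the problem, which reduces to $s$ linear programs.
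\end{remark}

We finish by showing that Theorem~\ref{thm:upper} has no analogue for the MCD. For $s=1$, $b_1=0$, $w_1=0$ this method passes from $x_n$ to a minimizer of $f$ on the ray $\{x_n-\beta v_1(X_n)\mid\beta\ge0\}$. The example imitates the well-known zigzagging of steepest descent \cite[Chapter~VIII]{HUL}.

\begin{example}
Let $d=2$, $l=5$, $s=1$, and
\[
 f(t,z)=\max\{0,\ t+|z|,\ t+3|z|-2\}.
\]
At the point $x=(t,1)$ with $t\ge4$ the polytope $P_1(x,f(x))$ is the convex hull of
\[
 (-t-1,0,0),\quad(0,1,1),\quad(-2,1,-1),\quad(0,1,3),\quad(-6,1,-3).
\]
It contains the point $(-\frac12,1,\frac12)=\frac34(0,1,1)+\frac14(-2,1,-1)$, whose squared norm is $\frac32$. The inner products of this point with the five listed ones are $\frac{t+1}2,\frac32,\frac32,\frac52,\frac52$, so it is the point of least norm.

The function $\beta\mapsto f(t-\beta,1-\beta/2)$ has slopes $-\frac32$, $-\frac12$ and $\frac12$ on $[0,2]$, $[2,4]$ and $[4,\infty)$. Hence the MCD moves from $(t,1)$ to $(t-4,-1)$ and, by symmetry, from $(t,-1)$ to $(t-4,1)$. Started at $(4N,1)$, where $N\ge1$ is an integer, it arrives after $N$ steps at $(0,\pm1)$, where $f=1>\min f$. So it needs more than $N=(f(x_0)-1)/4$ steps.

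The MGCD, started at the same point, moves to $(4N-2,0)$. From there the maximum in \eqref{eq:slope} is attained only at the origin, which is a global minimizer. Thus the MGCD makes two steps for every $N$.
\end{example}

\section{Conclusions}

We showed that the number of steps of the method of global codifferential descent on a piecewise affine function is bounded in terms of $d$, $l$ and $s$ alone, and that its exact worst-case order is $l^{\lceil d/2\rceil}$ for fixed $d$ and $s$. For the steepest variant the same order holds uniformly in $s$, whereas the method with line search has no such bound. Whether the factor $s^3$ in Theorem~\ref{thm:upper} can be reduced or removed remains open.

\end{document}
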